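# Few Sizes or Small Loss: The Price of q Bucket Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bucketization protects a table by splitting it into buckets in which no sensitive value exceeds its own frequency threshold. Wang, Wang, Fu and Wong minimize the resulting information loss over bucketizations with two distinct bucket sizes, and they refine that solution recursively. Their experiments suggest that the restriction costs little. This paper determines its worst-case cost. For every fixed $q\ge2$, allowing only $q$ bucket sizes on a table of $n$ records multiplies the optimal loss by $\Theta(n^{2/(3q-1)})$ in the worst case. The upper bound comes from a theorem on merging the parts of an integer partition. The lower bound needs only $2q+1$ sensitive values. We also show that the two-size algorithm and its recursive refinement both have approximation ratio $\Theta(n^{2/5})$.

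## 1. Introduction

A publisher of medical or census data can hide a sensitive attribute by grouping the records into buckets and releasing only the multiset of sensitive values in each bucket. In the $F'$-privacy model of Wang et al. [1], each value has a threshold that its frequency in a bucket must not exceed, and a bucket of size $S$ incurs the loss $(S-1)^2$. Their main algorithm finds the best bucketization that uses two distinct sizes. This need not be the best bucketization.

**Example 1.** A table has 20 records of Flu, 19 of Indigestion and 2 of HIV, with thresholds $1/2$, $1/2$ and $1/6$. Form 14 Flu–Indigestion pairs, one bucket with counts $(3,2,1)$, and one with counts $(3,3,1)$. This uses three sizes and has loss 75.

Now allow only two sizes. There is room for all the Flu records only if exactly one bucket has odd size, so the other buckets share an even size $S$. If $S\ge6$, there are at most seven buckets and the loss is at least $34^2/7>165$. If $S\le4$, both HIV records go to the odd bucket, which must then have size at least 13. The best choice is 14 pairs and one bucket of size 13, with loss 158.

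### 1.1 Few Sizes vs Many Sizes

How large can this gap be, and how fast does it close as more sizes are allowed? Example 1 shows two causes. One is scale: rare values need large buckets, while common values do not. The other is arithmetic: tight thresholds constrain the residues of the bucket sizes. The answer depends on how the two interact. For two, three and four sizes, the gap is of order $n^{2/5}$, $n^{1/4}$ and $n^{2/11}$.

### 1.2 Contributions

Let $OPT$ be the minimum loss, and let $OPT_q$ be the minimum loss with at most $q$ sizes.

- (Section 3) We construct tables on which every solution with small loss needs $q+1$ sizes.
- (Section 4) We prove that the parts of any partition of $n$ can be merged so that at most $q$ distinct part sizes remain and the sum of squares grows by a factor $O(n^{2/(3q-1)})$.
- (Section 5) We deduce that the worst-case ratio $OPT_q/OPT$ is $\Theta(n^{2/(3q-1)})$. Up to logarithmic factors, we also find the largest possible $OPT_q$ given $OPT\le L$, for every $L$ between $n$ and $n^2$.
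- (Section 6) We show that both algorithms of [1] have approximation ratio $\Theta(n^{2/5})$. Thus the recursion does not improve the worst case.

### 1.3 Related Work

Xiao and Tao [3] used bucketization to achieve $\ell$-diversity [4], where all values share one threshold. Value-dependent thresholds appear in [1], in the later journal paper [2], and in the $\beta$-likeness model of Cao and Karras [5]. The evidence for two sizes in [1] is experimental. We know of no earlier worst-case analysis of $OPT_q/OPT$.

Bucketization is an integer program with one equation per sensitive value and one variable per possible bucket. The support bounds of Eisenbrand and Shmonin [6] and Aliev et al. [7] therefore show that $O(m\log(mn))$ sizes attain the optimum when there are $m$ values. They give no guarantee for a constant number of sizes. Kuhlmann, Oertel and Weismantel [8] study smaller supports, but they measure the error in the equations. Here the equations must hold exactly and the objective pays. Our hard instances use products of all but one of several primes, a familiar device in that literature (see [8, Example 2]).

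Erdős and Sárközy [9] showed that any $k$ positive integers of size at most $n$ contain $\Omega(k/\log^2n)$ disjoint small subsets with equal sums. Chen et al. [10] extend this to vectors. Our Lemma 4 is a variant of that theorem. Iterating it gives the ratio $n^{1/q}$ up to logarithms, which is not tight for any $q\ge2$.

To reach the correct exponent, we first correct residues and then add multiples of a modulus, as is done for dense subset sum [11]. We combine this with a standard use of Scherk's theorem [12] from zero-sum theory [13]. The new step is a potential argument: whatever obstructs one bucket size is turned into material for adjusting the next.

## 2. Problem Statement

### 2.1 Preliminaries

An *instance* is a table $T$ with sensitive values $x_1,\dots,x_m$ and thresholds $f'_i\in(0,1]$. The value $x_i$ occurs $o_i$ times, and we assume $o_i\le f'_i|T|$. A bucket $g$ is *valid* if it contains at most $f'_i|g|$ records of each $x_i$. A *bucketization* is a partition of $T$ into valid buckets. Adding the defining inequalities gives the following fact.

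**Lemma 1 (Merging).** *A disjoint union of valid buckets is valid.*

A *setting* is a list of *classes* $(S_j,b_j)$, each standing for $b_j$ buckets of size $S_j$. The sizes $S_j$ are distinct and $\sum_j b_jS_j=|T|$. A setting is *valid* if some bucketization has these sizes. Every valid setting satisfies the *Privacy Constraint* (PC) of [1]:
$$\sum_j b_j\lfloor f'_iS_j\rfloor\ge o_i\quad\text{for all } i.$$

### 2.2 Problem Description

The *loss* of a setting is $\sum_jb_j(S_j-1)^2$, and its *energy* is $\sum_jb_jS_j^2$. For buckets of size at least 2, the energy is between one and four times the loss.

**Definition 1 (Price of $q$ sizes).** $Price_q(n)$ is the least $r$ such that $OPT_q\le r\cdot OPT$ for all instances with at most $n$ records.

Throughout, $q\ge2$ is fixed, and implied constants depend only on $q$.

## 3. Forcing Many Bucket Sizes

We first build a two-value instance that ties residues to scale. We then impose several such instances at once.

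### 3.1 Building Blocks

**Lemma 2 (Two-value instance).** *Let $p\ge2$ and $a,k,N\ge1$ be integers such that $a\equiv-1\pmod p$ and $N-ka$ is a nonnegative multiple of $p$. There is an instance $I(p,a,k)$ with $N$ records and two values that has the following properties.*

*(i) A setting is valid if it has $k$ buckets of size $a$ and all its other sizes are multiples of $p$.*

*(ii) In a setting satisfying PC, at most $k$ buckets have a size not divisible by $p$.*

*(iii) In a setting satisfying PC, the buckets whose size is either not divisible by $p$ or at least $pa$ hold at least $ka$ records in total.*

*Proof.* Set
$$o_1=\frac{N+k}{p},\qquad o_2=N-o_1,\qquad f'_1=\frac1p+\frac1{pa},\qquad f'_2=1-\frac1p.$$
For (i), put $\lceil S/p\rceil$ records of $x_1$ in each bucket of size $S$, and fill it with $x_2$.

PC for $x_2$ says that $\sum_g\lceil |g|/p\rceil\le(N+k)/p$. If $p\nmid|g|$, then $\lceil|g|/p\rceil\ge(|g|+1)/p$. This gives (ii).

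If $p\mid S$ and $S<pa$, then $\lfloor f'_1S\rfloor=S/p$. Let $w$ be the total size of the buckets not of this kind. PC for $x_1$ gives $N/p+w/(pa)\ge(N+k)/p$, which is (iii). ∎

**Lemma 3 (Combining instances).** *Let $I_1,\dots,I_d$ be instances with $N$ records each. There is an instance $I$ with $(d+1)N$ records, and with one more value than the $I_j$ have in total, such that:*

*(i) multiplying all sizes by $d+1$ turns a setting valid for every $I_j$ into a setting valid for $I$;*

*(ii) every valid setting of $I$ arises by this multiplication from a setting that satisfies PC for every $I_j$.*

*Proof.* Take the union of the tables, with disjoint sets of values, and divide all thresholds by $d+1$. Add $N$ records of a new value with threshold $1/(d+1)$.

For (i), join the corresponding buckets of size $S$ from the $d$ instances and add $S$ new records.

For (ii), note that the frequency of the new value in the whole table equals its threshold. It must therefore have exactly that frequency in every bucket, so every size has the form $(d+1)S$. A bucket of this size holds at most $\lfloor f'_iS\rfloor$ records of a value whose original threshold was $f'_i$. ∎

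### 3.2 The Hard Instances

**Theorem 1 (Lower bound).** *Let $u,p\ge2$ be integers and let $t=u\min\{u,p\}$. There are a number $E=\Theta(t(up)^{2q-2})$ and an instance with $2q+1$ values and $\Theta(E/p^{q-1})$ records such that $OPT=O(E)$ and $OPT_q=\Omega(tE)$.*

*Proof.* By Bertrand's postulate, choose distinct primes $p_1,\dots,p_{q-1}$ in $(p,2^{q-1}p]$. Put $p_q=2$ and $\Pi=p_1\cdots p_q$.

Let $a_0=\Pi$. By the Chinese remainder theorem, choose $a_j\in[u^j\Pi,2u^j\Pi)$ for $1\le j<q$, and $a_q\in[\Pi,2\Pi)$, such that
$$a_j\equiv-1\pmod{p_j},\qquad a_j\equiv0\pmod{\Pi/p_j}\qquad(1\le j\le q).$$
Let $k_j=tu^{2(q-1-j)}$ for $0\le j<q$, and let $k_q=1$. Put $E=tu^{2q-2}\Pi^2$, so that $E=k_j(u^j\Pi)^2$ for every $j<q$. Let $N=\sum_{j=0}^qk_ja_j$. This number is odd and is $\Theta(E/\Pi)$.

Combine the instances $I(p_j,a_j,k_j)$, $1\le j\le q$, by Lemma 3. The setting with $k_j$ buckets of size $a_j$ for $0\le j\le q$ is valid for each of them by Lemma 2(i). Hence $OPT=O(E)$.

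It remains to show that a setting with at most $q$ classes that satisfies PC for all $q$ instances has energy at least $tE/q^2$. Suppose that its energy is smaller. We find classes $(S_j,b_j)$ for $0\le j\le q$ as follows.

- Some class has $b_0S_0\ge N/q\ge k_0a_0/q$.
- For $1\le j<q$, Lemma 2(ii) and (iii) give a class with $b_jS_j\ge k_ja_j/q$ such that $b_j\le k_j$ or $S_j\ge p_ja_j$.
- Since $N$ is odd, Lemma 2(ii) for $j=q$ shows that exactly one bucket has odd size. Its class has $b_q=1$.

For $j<q$ we have $b_jS_j\ge k_ju^j\Pi/q$ and $b_jS_j^2<tk_j(u^j\Pi)^2/q^2$. Therefore
$$S_j<tu^j\Pi,\qquad b_j>k_j/t\ge1.$$
In particular, class $j$ is not class $q$. If $j<i<q$, then
$$k_i\le k_j/u^2\le k_j/t<b_j,\qquad p_ia_i\ge pu^{j+1}\Pi\ge tu^j\Pi>S_j,$$
so class $j$ is not class $i$ either. We have found $q+1$ distinct classes, a contradiction. ∎

## 4. Merging Buckets into Few Sizes

By Lemma 1, we may merge the buckets of an optimal solution without looking at their contents. We therefore treat each bucket as an *item* with a positive integer size. The *mass* of a set of items is the sum of their sizes, and its *energy* is the sum of their squared sizes. The *cost* of a partition into groups is the sum of the squared masses of the groups.

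**Theorem 2 (Merging theorem).** *Consider a set of items with mass at most $n$ and energy at most $L$. The minimum cost of a partition into groups with at most $q$ distinct masses is*

*(a) $O(n^{2/(3q-1)}L)$;*

*(b) at most $L^{1/(2q-1)}\,L\,(\log n)^{O(1)}$, if $L\ge n$;*

*(c) at most $(n^2/L)^{1/q}\,L\,(\log n)^{O(1)}$, if $L\le n^2$.*

A single group costs at most $nL$, so we may assume that $n$ is large. Let $h\ge4$ be the least even integer with $2^h\ge2n$, and let $H=8h^2$.

We use two consequences of the energy bound repeatedly. The items of size greater than $s$ have mass at most $L/s$. By Cauchy–Schwarz, any $k$ items have mass at most $\sqrt{kL}$.

### 4.1 Equal Sums and Zero Sums

The next lemma finds two frequent subset sums that differ by the size of a single item.

**Lemma 4 (Neighboring sums).** *Let $K\ge1$ be an integer. Any set of $k\ge KH$ items contains $2K$ disjoint nonempty subsets of at most $h$ items each, of which $K$ have some mass $z$ and $K$ have mass $z+a$, where $a$ is the size of one of the items.*

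*Proof.* Let $N_i(z)$ count the $i$-item subsets of mass $z$. Put $M_i=\max_zN_i(z)$ and $m_i=i!M_i/k^i$. Deleting one item from a subset gives
$$iN_i(z)\le\sum_aN_{i-1}(z-a),\tag{1}$$
where $a$ runs over the sizes of the $k$ items. Hence $1=m_0\ge m_1\ge\cdots$.

Since $M_h\ge\binom kh/n$, we have $m_h\ge(1-h^2/k)/n\ge2^{-h}$. So some odd $i<h$ satisfies $m_{i+1}\ge m_{i-1}/4$. Apply (1) at a mass attaining $M_{i+1}$, and take the largest term on the right. This gives $z$ and an item size $a$ with
$$N_{i+1}(z+a)=M_{i+1}\ge\frac{k}{4h}M_i,\qquad N_i(z)\ge\frac{i+1}{k}M_{i+1}\ge\frac{k}{4h}M_{i-1}.$$

A given item lies in at most $M_i$ subsets of the first family and at most $M_{i-1}$ of the second. Thus any set of fewer than $k/(4h)$ items is disjoint from some member of each family. Since $2Kh\le k/(4h)$, the required subsets can be chosen greedily. ∎

**Corollary 1 (Equalizing).** *For any $b\ge1$, a set of items can be split into $b$ possibly empty sets of equal mass and a remainder of fewer than $bH$ items.*

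*Proof.* While at least $bH$ items remain, use Lemma 4 to find $b$ disjoint nonempty subsets of equal mass, and add one to each set. ∎

**Corollary 2 (Supplying an item size).** *Consider a set of items, each of size at most $s$, with mass $w\ge4hHs$. It contains subsets as in Lemma 4, for some $K$, such that*
$$z+a\le h\min\{s,2a\},\qquad Kz\ge\frac{w}{16hH},\qquad K(2z+a)\le\frac{w}{8h}.$$

*Proof.* The sizes lie in at most $h$ dyadic ranges, so some range $[r,2r)$ carries mass at least $w/h$. Its number of items $k$ satisfies $k\ge w/(hs)\ge4H$ and $w/(2h)\le kr\le w$. Apply Lemma 4 to these items with $K=\lfloor k/(4H)\rfloor\ge k/(8H)$. The bounds follow from $a,z\ge r$ and $z+a\le h\min\{s,2r\}$. ∎

Scherk's theorem [12] concerns finite subsets $A,B$ of an abelian group that both contain $0$. It states that if $0+0$ is the only representation of $0$ in $A+B$, then $|A+B|\ge|A|+|B|-1$.

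**Lemma 5 (Short zero sums).** *Consider a sequence of $k\ge\ell\ge1$ elements of a finite abelian group $G$. Suppose that no element occurs more than $b$ times, and that no nonempty subsequence of length at most $\ell$ sums to zero. Then $|G|>\ell$ and $|G|>\min\{k,k\ell/b\}$.*

*Proof.* Let $A_1,\dots,A_j$, with $j\le\ell$, be disjoint subsequences, none containing a repeated element. Applying Scherk's theorem successively to the sets $A_i\cup\{0\}$ gives $|G|>\sum_i|A_i|$. For the first bound, take $\ell$ singletons. For the second, split the sequence into $b$ subsequences without repetitions and take the $\min\{\ell,b\}$ longest. ∎

### 4.2 Keeping a Stock

Fix a parameter $t$. We form the groups in rounds. Each round creates one group mass at cost $O(tL)$, and the items not yet used form the *pool*. A pool of mass $\mu$ is *light* if $\mu^2\le100tL$, and *heavy* otherwise. A light pool can serve as the last group. For a heavy pool, we will form groups of mass $O(U)$, where
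$$U=tL/\mu<\mu/100.$$

To adjust the masses of the groups, we keep many blocks of a few standard masses. For a finite set $Z$ of positive integers, define the *norm* of an integer $v$ by
$$\|v\|=\min\Big\{\sum_{z\in Z}|c_z|z\ :\ v=\sum_{z\in Z}c_zz,\ c_z\in\mathbb Z\Big\},$$
with $\|v\|=\infty$ if there is no representation. The norm is symmetric and subadditive, is at least $|v|$, and does not increase when $Z$ grows.

**Definition 2 (Stock).** A *$(\Lambda,D)$-stock* in a pool of mass $\mu$ consists of a set $Z$ of at most $\Lambda$ positive integers, a family of disjoint subsets of the pool called *blocks*, and a set $P$ of integers with minimum $0$ and maximum $\rho>0$. They must satisfy three conditions.

- *Supply.* For each $z\in Z$, the blocks of mass $z$ have total mass at least $\mu/\Lambda$. Every item in a block has size at most $\Lambda L/\mu$.
- *Density.* $|P|-1\ge\rho/D$, and $\|v\|\le\Lambda\rho$ for all $v\in P$.
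- *Range.* The number $\rho$ and all members of $Z$ are at most $\Lambda U/\sqrt t$.

The parameter $\Lambda$ will be polylogarithmic. The number $D$ bounds the average gap between the available adjustments. Since $P$ consists of integers, $D\ge1$.

**Lemma 6 (Initial stock).** *If $t\ge H^2$, every heavy pool of mass $\mu$ has an $(H^2,2L/\mu)$-stock.*

*Proof.* The items of size at most $s=2L/\mu=2U/t$ have mass at least $\mu/2\ge4hHs$. Apply Corollary 2 to them. Use the resulting subsets as blocks, with $Z=\{z,z+a\}$ and $P=\{0,a\}$. Supply holds because $Kz\ge\mu/(32hH)\ge\mu/H^2$. Density holds because $a\le s$ and $\|a\|\le2z+a\le4ha$. Range holds because $z+a\le hs$. ∎

### 4.3 Forming One Group Size

If a round leaves much mass behind, the remaining items must have sizes that the stock cannot correct. Adding those sizes to the stock then reduces $D$. The next lemma shows that the product $\mu^2D$ always falls by a factor of order $t^{3/2}$.

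**Lemma 7 (One round).** *Let $H\le\Lambda\le t^{1/20}$. A heavy pool of mass $\mu$ with a $(\Lambda,D)$-stock can be split into groups of one common mass, with cost at most $60tL$, and a new pool of some mass $\mu'$. The new pool is either light or has a $(\Lambda^3,D')$-stock with*
$$\mu'^2D'\le\frac{128}{t^{3/2}}\,\mu^2D,\qquad \mu'D'\le\frac{4\Lambda^2}{t}\,\mu D.\tag{2}$$

*Proof.* The numerical estimates below use $\sqrt t\ge\Lambda^{10}$ and $\Lambda\ge H\ge128$.

**Step 1: Choosing a modulus.** For each $z\in Z$, keep a minimal family of blocks of mass $z$ with total mass at least $\mu/(8\Lambda)$. Dissolve the other blocks into their items. The kept blocks have total mass at most $\mu/8+\Lambda^2U/\sqrt t\le\mu/4$. Hence the items of size at most $2L/\mu$ outside them have mass at least $\mu/4$.

Apply Corollary 1 to these items with $b_0=\lfloor\mu\sqrt t/(5\Lambda U)\rfloor$ sets. The remainder has mass at most $2b_0HL/\mu\le\mu/20$. We obtain $b_0$ new blocks of a common mass $y$ and of total mass at least $\mu/5$. Thus
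$$\Lambda U/\sqrt t\le y\le10\Lambda U/\sqrt t.$$
By Range, $y\ge\rho$ and $y\ge\max Z$. All residues below are modulo $y$, and the norm of a residue is the least norm of an integer representing it.

**Step 2: Correctable residues.** Let $P_0$ consist of the numbers $i\rho+v$ with $0\le i<\lfloor y/\rho\rfloor$ and $v\in P\setminus\{\rho\}$. These are distinct residues, they include $0$, and each has norm at most $\Lambda y$. By Density,
$$|P_0|\ge y/(2D).$$
Let $Q\subseteq\mathbb Z_y$ be the set of sums of at most $3H$ elements of $P_0\cup(-P_0)$. Its elements have norm at most $3H\Lambda y\le U$.

Either $Q$ is a subgroup or $|Q|\ge H|P_0|$. To see this, view $Q$ as the ball of radius $3H$ about $0$ in the Cayley graph generated by $\pm P_0$. If $Q$ is not the whole component, some shortest path from $0$ has length greater than $3H$. The unit balls about its vertices at distances $0,3,\dots,3H-3$ are disjoint and lie in $Q$. Each contains a translate of $P_0$.

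**Step 3: Filling the groups.** Let $b=\lfloor\mu/(30U)\rfloor$. Any $b$ groups of equal mass drawn from the pool cost at most $\mu^2/b\le60tL$.

Start the $b$ groups by applying Corollary 1 to all items outside the blocks. Fewer than $bH$ of these items remain. From them, remove sets of the following two kinds for as long as possible.

- A *row* is a set of $b$ items, each of size at most $U/H$, such that the difference of any two sizes has its residue in $Q-Q$.
- A *bundle* is a nonempty set whose mass is at most $U$ and has its residue in $Q-Q$.

Let $R$ be the set of items left over. It contains no row and no bundle.

There are fewer than $H$ rows. Give each group one item from each row. Deal out the bundles round-robin in decreasing order of mass. Each group receives at most $H$ bundles, and the bundle masses received by any two groups differ by at most $U$. The group masses now differ by at most $2U$.

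Modulo $y$, the mass of group $i$ equals a common number plus a sum of at most $2H$ elements of $Q-Q$. This sum has a representative $\sum_{z\in Z}c_{iz}z$ with
$$\sum_z|c_{iz}|z\le W:=12H^2\Lambda y.$$
Note that $2\Lambda W\le U$. For each $z\in Z$, give group $i$ exactly $\lfloor W/z\rfloor-c_{iz}\ge0$ blocks of mass $z$. Each group gains mass at most $U$. For each $z$, the total mass used is at most $2Wb\le\mu/(30\Lambda)$, so there are enough blocks.

The group masses are now congruent modulo $y$ and differ by at most $3U$. Make them equal by adding the new blocks of mass $y$. This uses mass at most $3bU\le\mu/10$.

**Step 4: The new pool.** Let $\nu$ be the mass of $R$, and let $\nu^*=\max\{\nu,\Lambda^2\mu/t\}$. Since $\nu^2\le bHL$,
$$\nu^*\le\mu\sqrt{H/t}.\tag{3}$$
For each $z\in Z\cup\{y\}$, the unused blocks of mass $z$ still have total mass at least $\mu/(16\Lambda)$.

If $\nu^*>\sqrt{tL}$, reserve for each such $z$ a minimal family of these blocks with total mass at least $\nu^*/(2\Lambda)$. The whole reserve has mass at most $\nu^*+2\Lambda y\le2\nu^*$, because $2\Lambda y\le U\le\sqrt{tL}$. If $\nu^*\le\sqrt{tL}$, reserve nothing.

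Dissolve all other unused blocks, apply Corollary 1 to their items, and add the $b$ equal sets to the groups. The remainder has mass at most $bH\Lambda L/\mu\le\nu^*$. The groups are now complete. The new pool consists of this remainder, the reserve, and $R$.

If $\nu^*\le\sqrt{tL}$, then $\mu'\le2\nu^*$ and the new pool is light. Assume from now on that $\nu^*>\sqrt{tL}$. Then $\mu'\le4\nu^*$, so the reserve satisfies Supply for $Z\cup\{y\}$ with parameter $\Lambda^3$. Writing $U'=tL/\mu'$, we get $U\le4\sqrt H\,U'/\sqrt t$ from (3). Hence every number up to $U$ satisfies the new Range condition.

If $\nu<\Lambda^2\mu/t$, keep $P$ and put $D'=D$. Then $\mu'\le4\Lambda^2\mu/t$, which gives (2).

**Step 5: Increasing the density.** It remains to treat the case $\nu=\nu^*$. Put
$$s=2L/\nu,\qquad \xi=\sqrt t\,\nu/\mu,\qquad \ell=\lfloor U/s\rfloor,\qquad J=\ell\max\{1,\xi\}.$$
By (3), $\xi\le\sqrt H$. We also have $U/s=\xi\sqrt t/2\ge\Lambda^2/2\ge H$. Finally, $\nu^2>tL=U\mu$ and (3) give $\nu\ge U\sqrt{t/H}$.

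Let $R_0$ consist of the items of $R$ of size at most $s$. It has mass at least $\nu/2$. Corollary 2 applies to every subset of $R_0$ of mass at least $\nu/8$. Each application gives two block masses, both at most $hs\le U$. Each of them comes with blocks of total mass at least $\nu/(128hH)\ge\mu'/\Lambda^3$, made of items of size at most $8L/\mu'$. They can therefore join the new stock without violating Supply or Range.

We claim that after at most $h$ applications, with disjoint blocks, there is a set of residues $Q'\ni0$ such that
$$|Q'|\ge J|P_0|,\qquad \|v\|\le2HU\ \text{ for all }v\in Q'.\tag{4}$$
Here the norm refers to the enlarged set $Z'$, which consists of $Z$, $y$ and the new block masses. Note that $|Z'|\le\Lambda+1+2h\le\Lambda^3$.

*Case A: $Q$ is not a subgroup.* Apply Corollary 2 once to $R_0$, obtaining $K$ blocks of mass $z$. We have $Kz\ge\nu/(32hH)\ge U$, so every positive multiple $cz\le U$ is the mass of a subset of $R$. That subset is not a bundle, so $cz\notin Q-Q$. The translates $Q+cz$ for $0\le c\le U/z$ are therefore disjoint. Their union $Q'$ has at least
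$$H|P_0|\cdot\frac{U}{hs}\ge\ell\sqrt H\,|P_0|\ge J|P_0|$$
elements, each of norm at most $2U$.

*Case B: $Q$ is a subgroup.* Let $G\supseteq Q$ be a subgroup of $\mathbb Z_y$ with $|G/Q|<J$. We show that the items of $R_0$ with residues in $G$ have mass less than $\nu/4$.

Otherwise their number $k$ is at least $\nu^2/(8L)$. Then $k>t/8\ge\ell H$ and $k/b\ge\xi^2$. In $G/Q$, no element occurs $b$ times among these items, because $R$ has no row. No nonempty set of at most $\ell$ of them sums to zero, because $R$ has no bundle. Lemma 5 gives $|G/Q|>\ell\max\{1,\xi^2\}\ge J$, a contradiction.

Start with $G=Q$. While $|G/Q|<J$, apply Corollary 2 to the items of $R_0$ that have residues outside $G$ and are not yet in blocks. Replace $G$ by the subgroup generated by $G$ and the resulting item size $a$.

Each application at least doubles $|G|$, and $|G|\le y\le n$. So there are fewer than $h$ applications, and together they put mass at most $\nu/8$ into blocks. The mass available for each application is thus at least $\nu/2-\nu/4-\nu/8=\nu/8$, as required.

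At the end, the chosen sizes $a$ generate a group $G/Q$ of order at least $J$. The set of cosets reached by sums of at most $j$ chosen sizes, with repetition, grows strictly with $j$ until it is all of $G/Q$. Let $Q'$ be the union of the cosets reached with $j=\lceil J\rceil-1$. Then $|Q'|\ge J|Q|\ge J|P_0|$. Each chosen size has norm at most $2hs$, so the norms in $Q'$ are at most $U+2hsJ\le2HU$. This proves (4).

To finish, let $\rho'=y\lfloor U/y\rfloor$, which lies in $[U/2,U]$. Let $P'$ consist of the integers in $[0,\rho']$ with residues in $Q'$. Since $y\in Z'$, each of them has norm at most $4HU+U\le\Lambda^3\rho'$. Moreover,
$$|P'|-1=|Q'|\rho'/y\ge J\rho'/(2D).$$
Thus Density holds with $D'=2D/J$. Using $\ell\ge\xi\sqrt t/4$ and $\mu'\le4\xi\mu/\sqrt t$, we obtain
$$\mu'D'\le\frac{32\,\mu D}{t\max\{1,\xi\}},\qquad \mu'^2D'\le\frac{128\,\xi\,\mu^2D}{t^{3/2}\max\{1,\xi\}}.$$
These inequalities imply (2). ∎

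### 4.4 Completing the Merge

*Proof of Theorem 2.* Take $t=n^{2/(3q-1)}$ for (a), and $t=L^{1/(2q-1)}$ for (b). Start with the stock of Lemma 6 and apply Lemma 7 up to $q-1$ times, stopping as soon as the pool is light. The parameter $\Lambda$ never exceeds $H^{2\cdot3^q}$, so both lemmas apply for large $n$. Make the final pool one group. There are at most $q$ group masses, and the rounds cost $O(tL)$ in total.

A light final pool also costs $O(tL)$. Otherwise the final pool, of mass $\mu_*$, has a stock with $D_*\ge1$. Initially $\mu D\le2L$ and $\mu^2D\le2nL$. For (a), the first inequality of (2) gives
$$\mu_*^2\le\mu_*^2D_*=O\big(nL/t^{3(q-1)/2}\big)=O(tL).$$
For (b), the second inequality gives $\mu_*\le(\log n)^{O(1)}L/t^{q-1}$, and $(L/t^{q-1})^2=tL$.

Part (c) needs no stock. Let $t=(n^2/L)^{1/q}$. While the pool has $\mu^2>tL$, apply Corollary 1 with $b=\lceil\mu^2/(tL)\rceil$, for at most $q-1$ rounds. Each round costs at most $tL$ and leaves $\mu'^2\le bHL\le2H\mu^2/t$. The final pool, taken as one group, costs at most $(2H/t)^{q-1}n^2=(2H)^{q-1}tL$. ∎

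## 5. Determining the Price

### 5.1 The Worst Case

A bucket of size one has positive energy but no loss. Such buckets can occur when some threshold equals 1, and they need a separate argument.

**Theorem 3 (Price of $q$ sizes).** *For every fixed $q\ge2$,*
$$Price_q(n)=\Theta\big(n^{2/(3q-1)}\big).$$

*Proof.* Theorem 1 with $u=p$ gives an instance with $\Theta(p^{3q-1})$ records and ratio $\Omega(p^2)$. This is the lower bound.

For the upper bound, take an optimal bucketization. Let $n_1$ be its number of singletons, and let $L\le4\,OPT$ be the energy of its other buckets. We may assume $L>0$. Put $C=q2^q+1$. If $n_1\le CL$, apply Theorem 2(a) to all the buckets and use Lemma 1.

Suppose that $n_1>CL$, so that $L<n$. Let $t=\lceil n^{2/(3q-1)}\rceil$ and $c_0=1$. For $1\le j<q$, define
$$c_j=\begin{cases}\lceil L^{1/(2q-2)}\rceil^{\,j}&\text{if }L\le t^{2q-2},\\ t^{j-1}\lceil tL/n\rceil&\text{otherwise.}\end{cases}$$
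In both cases, $c_j\le tc_{j-1}$ and $c_{q-1}\le2^q\sqrt L$.

Let $w_j$ be the total size of the buckets with sizes in $(c_{j-1},c_j]$. Merge these buckets into groups of size at most $c_j$, all but at most one of which exceed $c_j/2$. Pad each group to size $c_j$ with singletons. The padding needs at most $\sum_j(w_j+c_j)\le CL$ singletons. The padded groups have energy at most
$$\sum_jc_j(2w_j+c_j)\le2tL+q4^qL.$$

If $L\le t^{2q-2}$, then $c_{q-1}\ge\sqrt L$, so only singletons remain. They form the last class and have no loss.

Otherwise $tL>t^{2q-1}\ge n$, so $c_1\le2tL/n$. Merge the remaining singletons $c_1$ at a time, which costs at most $nc_1\le2tL$. Put everything still left into one bucket. Its size is at most $c_1+L/c_{q-1}\le c_1+n/t^{q-1}$. Its energy is $O(tL)$, because $c_1^2=O(L)$ and
$$n^2/t^{2q-2}\le t^{q+1}\le t^{2q-1}<tL.$$
In either case we have used at most $q$ sizes, and the loss is $O(tL)$. ∎

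### 5.2 Two Regimes

The exponent in Theorem 3 arises where two different laws cross.

**Theorem 4 (Dependence on the optimum).** *Let $n$ be large, let $n\le L\le n^2$, and put*
$$\tau=\min\big\{L^{1/(2q-1)},\ (n^2/L)^{1/q}\big\}.$$
*Among instances with at most $n$ records and $OPT\le L$, the largest value of $OPT_q$ is at least $\Omega(\tau L)$ and at most $\tau L(\log n)^{O(1)}$.*

*Proof.* An optimal bucketization has energy at most $\min\{5L,n^2\}$. Theorem 2(b) and (c) give the upper bound.

For the lower bound, put $p_0=(L/n)^{1/(q-1)}$.

- If $L\le n^{(4q-2)/(3q-1)}$, then $\tau=L^{1/(2q-1)}\ge p_0^2$. Put $u_0=\tau/p_0$.
- Otherwise $\tau=(n^2/L)^{1/q}\le p_0^2$. Put $u_0=\sqrt\tau$.

In both cases $u_0,p_0\ge1$, $u_0\min\{u_0,p_0\}=\tau$, and $\tau(u_0p_0)^{2q-2}=L$. Theorem 1 with $u=\lceil2u_0\rceil$ and $p=\lceil2p_0\rceil$ gives $O(n)$ records, $OPT=O(L)$, and $OPT_q=\Omega(\tau L)$.

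To remove the first two implied constants, run this construction with $\varepsilon n$ and $\min\{\varepsilon L,\varepsilon^2n^2\}$ in place of $n$ and $L$, for a small constant $\varepsilon$. This changes $\tau L$ by only a constant factor. ∎

## 6. Analyzing the Bucketing Algorithms

The algorithm *TwoSizeBucketing* of [1] returns a minimum-loss setting with at most two sizes. *MultiSizeBucketing*, started from a single bucket, calls it on the table. If the loss decreases, it splits the records between the two classes according to a valid assignment and recurses on each class. Both algorithms accept a maximum bucket size. We take this to exceed $n$, so that it excludes no solution.

**Theorem 5 (Approximation ratios).** *TwoSizeBucketing and MultiSizeBucketing both have worst-case approximation ratio $\Theta(n^{2/5})$. The lower bound holds on instances with seven values.*

*Proof.* Both algorithms have loss at most $OPT_2$, so Theorem 3 gives the upper bound. For the lower bound, we arrange that the two-size optimum contains a large bucket that cannot be usefully split.

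Let $p$ be a large odd integer, and put
$$a=p^2-1,\qquad A=p^2a+p,\qquad N=4p^5+A.$$
Both $A$ and $N$ are odd. Choose a power of two $c$ with $A/(4p)\le c<A/(2p)$.

Use Lemma 3 to combine three instances with $N$ records each. The first two are $I(p,a,p^2)$ and $I(2,p,1)$. The third has $c$ records of a *special* value with threshold $c/A$, and its other records share a value with threshold 1. The combined instance has $4N=\Theta(p^5)$ records. We describe settings before their sizes are multiplied by 4.

The setting $\langle(p,1),(4p,p^4),(a,p^2)\rangle$ is valid for the first two instances by Lemma 2(i). It is valid for the third because a bucket of size $4p$ can hold a special record and $c\le p^4$. Hence $OPT=O(p^6)$.

The setting $B=\langle(2p,2p^4),(A,1)\rangle$ is valid for the first two instances by Lemma 2(i) and Lemma 1. It is valid for the third with all special records in the large bucket. In the combined instance its loss is $(16+o(1))p^8$.

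We show that $B$ is the unique two-size optimum. Consider a valid setting with at most two sizes and no greater loss. By Lemma 2(ii) for $I(2,p,1)$, it has one bucket of odd size $S'$ and $b$ buckets of one even size $S$. The loss bound gives $S'=O(p^4)$, so $bS=(4+o(1))p^5$. Since $9bS^2\le b(4S-1)^2\le(16+o(1))p^8$, we get $S<pa$ and $b>p^2$.

Now apply Lemma 2 to $I(p,a,p^2)$. Part (ii) gives $p\mid S$, so $2p\mid S$. Part (iii) then gives $S'\ge A-p$. Since $S'\equiv N\equiv A\pmod{2p}$, we have $S'\ge A$. The loss per record increases strictly with the bucket size, so $S=2p$ and $S'=A$.

Thus the first call returns $B$. Since $2pc<A$, its small buckets cannot hold a special record. The recursion therefore receives a subtable of $4A$ records containing all $c$ special records. Their frequency equals their threshold $c/(4A)$, so every bucket in any bucketization of this subtable has exactly that frequency. Since $\gcd(c,A)=1$, every such bucket has a size divisible by $A$. Both algorithms therefore have loss at least $(A-1)^2=\Omega(p^8)$, and their ratio is $\Omega(p^2)=\Omega(n^{2/5})$. ∎

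**Remark 1.** Theorem 5 is consistent with the experiments in [1]. Those use thresholds well above the observed frequencies and buckets of size at most 50. Our instances use tight thresholds and bucket sizes that grow with the table.

## 7. Conclusion

Restricting a private bucketization to $q$ bucket sizes costs a factor $\Theta(n^{2/(3q-1)})$ in the worst case. Merging the buckets of an optimal solution already achieves this bound, and reassigning individual records cannot improve its order. For two sizes the factor is $\Theta(n^{2/5})$, and applying the two-size algorithm recursively leaves it unchanged. Our bounds treat $q$ as a constant. The price when $q$ grows with $n$, and the price when every threshold exceeds its frequency by a fixed factor, remain open.
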